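# One Conflict Makes Answer Set Existence ∃∀ℝ-Complete for Ground Unified Answer Set Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unified answer set programming assigns sub-intervals of $[0,1]$ to atoms and settles a conflict between an atom and its classical negation in favour of the narrower interval. The computational cost of this rule is determined. For finite ground programs with rational weights, existence of an answer set is complete for $\exists\forall\mathbb R$, the second level of the real polynomial hierarchy. This holds even without negation-as-failure, and when the only rule with a negated head is a single fact. The cost is not peculiar to comparing widths. Brave reasoning is $\exists\forall\mathbb R$-hard for every aggregation operator that violates monotonicity under inclusion on some rational intervals of positive width, including Dempster's rule. For total, continuous, semialgebraic operators this yields a dichotomy.

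## 1 Introduction:

Answer set programming (ASP) has a well-understood complexity. Existence of an answer set is NP-complete for ground normal programs [12] and $\Sigma_2^P$-complete for disjunctive ones [5]. Several graded extensions stay within these bounds. Weights do not raise the complexity of normal possibilistic programs [2]. Under Łukasiewicz connectives, fuzzy ASP and fuzzy equilibrium logic reach $\Sigma_2^P$ [3, 20], and Alviano and Peñaloza [1] obtain $\Sigma_2^P$-hardness for several choices of connectives in rule heads.

Paul, Ray and Saha [14] introduced Unified Answer Set Programming (UnASP) to treat vagueness and uncertainty together. Its truth values are intervals, and its rules use the product t-norm. Its distinctive feature is the knowledge ordering. Bilattice semantics [6] compares intervals by inclusion, so more knowledge can only shrink an interval. The belief $[0.7,1]$ that Tweety flies can then never be revised to $[0,0]$. UnASP therefore compares intervals by width [15]. When evidence for an atom meets evidence against it, a knowledge aggregation operator $\otimes_k$ keeps the narrower interval.

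This paper asks what that ability to revise costs. Theorem 9 of [14] treats one occurrence of $\otimes_k$, with one constant input, on a simple cycle satisfying a contraction condition, and finds at most two answer sets. A general strongly connected component is left aside there. The belief revision operator of [16] relies on consistency tests, but we know of no analysis of their complexity.

The answer lies in the real polynomial hierarchy. Its first level is to be expected, since logics combining product and Łukasiewicz connectives express real algebra [11]. Complete problems for the second level are scarcer [17]. They include escape from compact sets under linear dynamics [4] and, in complementary form, the Hausdorff distance of semialgebraic sets [10]; see [18]. To our knowledge, no answer set formalism has previously been shown complete for this level.

For finite ground programs with rational weights, the following results are obtained.

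- Answer set existence in UnASP is $\exists\forall\mathbb R$-complete. Hardness needs no negation-as-failure and only one rule with a negated head, which is a fact. If that fact is deleted, the program has exactly one answer set.

- The answer sets of such programs can form any semialgebraic subset of a unit cube that is defined with integer coefficients.

- Brave reasoning is $\exists\forall\mathbb R$-hard for every aggregation operator that violates monotonicity under inclusion even once, on rational intervals of positive width. Nothing is assumed about its other values.

- For total, continuous, semialgebraic operators, brave reasoning without negation-as-failure is in $\forall\mathbb R$ if the operator respects inclusion, and is $\exists\forall\mathbb R$-complete otherwise.

As in the reduction of Eiter and Gottlob [5], different existential choices are made incomparable, and a counterexample to the universal statement destroys minimality. The new difficulty is that the language has no disjunctive heads, and all but one atom must be defined by inclusion-monotone rules. The key step is a five-rule loop that reports the solution of an entire polynomial system through a two-valued signal. The idea that a monotone system can carry arbitrary structure on an unordered set is familiar from Smale's work on competing species [21].

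Section 2 fixes the semantics and treats the easy cases. Section 3 encodes polynomial systems without conflicts. Section 4 adds one conflict under $\otimes_k$, and Section 5 considers other operators. All proofs are collected in the Appendix.

## 2 Programs, Aggregators and Answer Sets

### 2.1 Declarative semantics:

Let $\mathscr T$ be the set of closed intervals $\alpha=[\underline\alpha,\overline\alpha]\subseteq[0,1]$. An interval is *exact* if its width $\overline\alpha-\underline\alpha$ is zero. With $a\oplus b=a+b-ab$, the connectives of [14] are

$$\alpha\wedge\beta=[\underline\alpha\,\underline\beta,\ \overline\alpha\,\overline\beta],\qquad \alpha\vee\beta=[\underline\alpha\oplus\underline\beta,\ \overline\alpha\oplus\overline\beta],$$

$$\neg\alpha=[1-\overline\alpha,\ 1-\underline\alpha],\qquad not\ \alpha=[1-\underline\alpha,\ 1-\underline\alpha].$$

A rule has a literal as its head, a weight in $\mathscr T$, and a body listing literals, naf-literals $not\ l$ and constants from $\mathscr T$. A *program* is a finite set of ground rules whose weights and constants have rational endpoints. Weights that are not displayed are $[1,1]$. A program is *not-free* if it has no naf-literal. An atom $a$ is a *conflict* if both $a$ and $\neg a$ occur as heads.

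**Definition 1:** An *aggregator* is a partial binary operation $\otimes$ on $\mathscr T$. It is *semialgebraic* if its graph is defined by a quantifier-free formula over the reals with integer coefficients. The aggregator $\otimes_k$ of [14] returns the narrower argument if the widths differ, returns the common value if the arguments are equal, and is undefined otherwise.

An interpretation $I$ maps atoms to $\mathscr T$, with $I(\neg a)=\neg I(a)$. These are the strictly consistent total interpretations of [14]. For a not-free program $P$, let $R_l(I)$ be the disjunction, over the rules with head $l$, of the conjunction of the weight and the body. Put

$$T_P(I)(a)=\begin{cases}R_a(I)&\text{if only } a\text{ is a head},\\ \neg R_{\neg a}(I)&\text{if only }\neg a\text{ is a head},\\ R_a(I)\otimes\neg R_{\neg a}(I)&\text{if } a\text{ is a conflict},\\ [0,1]&\text{otherwise.}\end{cases}$$

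**Definition 2:** $I$ is a *supported model* of a not-free program $P$ if $T_P(I)$ is defined and equals $I$.

For $\otimes_k$ these are the equations of the transformed program in Section 5.1 of [14].

Write $J\le_{k_p}I$ if $J(a)$ is at least as wide as $I(a)$ for every atom $a$. Write $J<_{k_p}I$ if, in addition, it is strictly wider for some atom. The *reduct* $P^I$ replaces each naf-literal by its value under $I$.

**Definition 3:** $I$ is an *answer set* of $P$ if it is a supported model of $P^I$ and no other supported model $J$ of $P^I$ satisfies $J\le_{k_p}I$.

**Note:** 1. Incomparable minimal models all count as answer sets, as in Theorem 9 of [14] and Definition 7 of [16]. Minimality could also be read *leniently*, by excluding only $J<_{k_p}I$. Every theorem below holds under both readings.

2. Definition 4 of [14] also asks that each rule be satisfied separately. For $\otimes_k$ this is automatic when each conflict has one rule on either side, as in all our reductions. Indeed, a disjunction equals each disjunct or has a larger midpoint, and the winner of a conflict equals the loser or is narrower.

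**Example 1:** Under $\otimes_k$, consider

$$a\leftarrow a,a;\qquad d\leftarrow a;\qquad d\leftarrow[\tfrac12,1];\qquad c\leftarrow d;\qquad \neg c\leftarrow[\tfrac12,1].$$

The first rule allows $a=[0,0]$, $[0,1]$ or $[1,1]$. The conflict compares $[(1+\underline a)/2,1]$ with $[0,\frac12]$, and is undefined when $\underline a=0$. So the unique answer set has $a=[1,1]$. A conflict can thus select among the supported models of rules that do not depend on it.

If the first rule is replaced by $a\leftarrow a$, every value with $\underline a>0$ gives a supported model. None is minimal, since $\underline a$ can be halved.

### 2.2 Decision problems and easy cases:

*Existence* asks whether a program has an answer set. *Brave reasoning* asks, given also an atom $q$ and a rational $\theta$, whether some answer set has $\underline q\ge\theta$.

The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce, by polynomial-time many-one reductions, to the truth of real sentences with the indicated prefix. The last class contains $\Sigma_2^P$ and the other two, and lies in PSPACE [18]. A recent preprint [13] places it in the counting hierarchy.

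**Theorem 1**

For every semialgebraic aggregator, existence and brave reasoning are in $\exists\forall\mathbb R$.

**Definition 4:** A *revision* of $\otimes$ consists of intervals $\alpha\supseteq\alpha'$ and $\beta\supseteq\beta'$ such that $\alpha'\otimes\beta'$ is defined, while $\alpha\otimes\beta$ is undefined or does not contain $\alpha'\otimes\beta'$. The aggregator is *monotone* if it has no revision. It is *revising* if it has a revision whose four intervals have rational endpoints and positive width.

Intersection, convex hull and endpoint averaging are monotone. The next theorem adapts Fitting's fixpoint arguments [6, 7] and marks the limits of the later hardness results.

**Theorem 2**

Consider not-free programs.

1. A program without conflicts has exactly one answer set.

2. Under a monotone aggregator a program has at most one answer set, and exactly one if the aggregator is total. If the aggregator is monotone and semialgebraic, existence is in $\exists\mathbb R$. If it is moreover total, brave reasoning is in $\forall\mathbb R$.

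3. Under $\otimes_k$, a program whose weights and constants lie in $\{[0,0],[0,1],[1,1]\}$ has at most one answer set, and existence for such programs is decidable in polynomial time.

## 3 Polynomial Systems without Conflicts:

The reductions start from the following result of Schaefer and Štefankovič, which builds on [4].

**Theorem 3** ([18, Corollary 1.3 and Proposition 2.11]; see also [17, L17])

It is $\exists\forall\mathbb R$-complete to decide, for a polynomial $f$ with integer coefficients, whether

$$\exists X\in[-1,1]^n\ \ \forall Y\in[-1,1]^m:\ f(X,Y)>0 .$$

Equivalently, the question is whether the following set is nonempty:

$$S_f=\{\xi\in[0,1]^n:\ f(2\xi-1,Y)>0\text{ for all }Y\in[-1,1]^m\}.$$

### 3.1 Half-systems:

**Definition 5:** A *term* is built from variables and the constant $\frac12$ by products and by the operation $\tau\mapsto1-\tau$. In particular, terms are closed under $\oplus$. A *half-system* is a finite list of terms. A *solution* is a point of the unit cube at which every listed term equals $\frac12$.

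The value $\frac12$ is chosen because it is the unique maximizer of $\tau(1-\tau)$. This will let one equation stand for the whole list.

**Lemma 1**

From $f$ one can compute in polynomial time a half-system $H_f$, in variables $x_1,\dots,x_n,y_1,\dots,y_M,\mu$ with $M\ge m$, such that:

1. every solution has $\mu\in\{0,1\}$;

2. the solutions with $\mu=1$ are exactly the points $(\xi,0,1)$ with $\xi\in[0,1]^n$;

3. values $\xi\in[0,1]^n$ and $\eta\in[0,1]^m$ for $x$ and $y_1,\dots,y_m$ extend to a solution with $\mu=0$ iff $f(2\xi-1,2\eta-1)\le0$.

### 3.2 A loop that tests equality:

Call an interval *interior* if both its endpoints lie in $(0,1)$. For atoms $A$ and $B$, consider the rules

$$v\leftarrow A;\qquad v\leftarrow u;\qquad u\leftarrow s,v;\qquad s\leftarrow u;\qquad s\leftarrow s,\neg B. \tag{1}$$

On exact values, the first three rules multiply the odds $s/(1-s)$ by $A$, and the last two divide the result by $B$. So the loop can close at an interior point only if $A=B$. On intervals it forces exactness as well.

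**Lemma 2**

Suppose that intervals satisfy

$$v=A\vee u,\qquad u=s\wedge v,\qquad s=u\vee(s\wedge\neg B),$$

and that $s$ is interior. Then $A$ and $B$ are exact and equal. Conversely, if $A=B=[\theta,\theta]$ and $s=[\frac12,\frac12]$, the equations have a unique solution. It is exact, with $u=\theta/(1+\theta)$ and $v=2u$.

### 3.3 A two-valued signal:

Let $H$ be a half-system with variables $z_1,\dots,z_N$ and terms $\tau_1,\dots,\tau_K$. The program $Q(H)$ has an atom for each variable and each subterm. A variable has the rule $z_i\leftarrow z_i$. A subterm of the form $\frac12$, $1-\tau$ or $\tau\tau'$ has one rule, with body $[\frac12,\frac12]$, $\neg\tau$ or $\tau,\tau'$ respectively. The remaining rules are (1) and

$$e_i\leftarrow z_i;\qquad e_i\leftarrow[\tfrac12,\tfrac12]\qquad(1\le i\le N);$$

$$A\leftarrow e_1,\dots,e_N,\ s,\neg s,\ \tau_1,\neg\tau_1,\dots,\tau_K,\neg\tau_K;$$

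$$B\leftarrow e_1,\dots,e_N,\ \underbrace{[\tfrac12,\tfrac12],\dots,[\tfrac12,\tfrac12]}_{2K+2};$$

$$g\leftarrow s,\neg s;\qquad g\leftarrow[0,1].$$

This program is not-free and has no negated head.

**Lemma 3**

Every supported model of $Q(H)$ has $g=[0,1]$ or $g=[\frac14,1]$. In the second case all other atoms are exact. Restriction to $z_1,\dots,z_N$ is a bijection from the models of the second kind onto the solutions of $H$, and its inverse is continuous.

Call a model *dead* if $g=[0,1]$ and *live* if $g=[\frac14,1]$.

The width preorder cannot distinguish the live models of $Q(H)$. We now choose which of their values it can see.

**Definition 6:** The *probe* of a literal $l$ is a new atom $\pi_l$ with rules $\pi_l\leftarrow l$ and $\pi_l\leftarrow[0,1]$. Its value is $[\underline l,1]$. The program $P_f$ consists of $Q(H_f)$ and the probes of $\mu$ and of all $x_i$ and $\neg x_i$.

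By Lemmas 1 and 3, the live models of $P_f$ are of two kinds. There is one *candidate* $I_\xi$, with $\mu=1$, for every $\xi\in[0,1]^n$. There is one *challenger* $J_{\xi,\eta}$ for every solution $(\xi,\eta,0)$ of $H_f$.

**Lemma 4**

1. Live models of $P_f$ that are comparable under $\le_{k_p}$ have the same $\xi$.

2. Every challenger satisfies $J_{\xi,\eta}<_{k_p}I_\xi$.

3. A challenger with first component $\xi$ exists iff $\xi\notin S_f$.

It remains to prevent dead models from lying below the candidates. This is the task of the conflict.

## 4 Programs with One Conflict:

In this section the aggregator is $\otimes_k$. Extend $P_f$ by

$$t\leftarrow t;\quad t\leftarrow\pi_\mu;\quad d\leftarrow g,t;\quad d\leftarrow[\tfrac12,1];\quad c\leftarrow d;\quad \neg c\leftarrow[\tfrac12,1]. \tag{2}$$

Both effects seen in Example 1 are used. The conflict removes the dead models, and the atom $t$ ensures that no challenger is minimal.

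**Theorem 4**

Under $\otimes_k$, existence and brave reasoning are $\exists\forall\mathbb R$-complete. Hardness holds for not-free programs in which all weights are $[1,1]$, all constants are $[0,1]$, $[\frac12,\frac12]$ or $[\frac12,1]$, and the only rule with a negated head is one fact.

By Theorem 2, not-free programs lose this hardness if the conflict is forbidden, and become polynomial-time decidable if fractional endpoints are forbidden.

Theorem 4 also limits translations to other solvers. A polynomial-time translation preserving consistency into quantifier-free nonlinear real arithmetic would give $\exists\forall\mathbb R=\exists\mathbb R$. One into ground disjunctive ASP would give $\exists\forall\mathbb R=\Sigma_2^P$.

The construction further yields a universality statement, in the spirit of Mnëv's theorem (see [17]).

**Theorem 5**

Let $S\subseteq[0,1]^n$ be a semialgebraic set defined with integer coefficients. There is a program of the restricted form in Theorem 4, with atoms $x_1,\dots,x_n$ that are exact in every answer set, such that restriction to these atoms is a homeomorphism from the answer sets onto $S$.

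**Note:** These programs have one $\otimes_k$ node, and one of its inputs is constant. Adding the vacuous rules $a\leftarrow b,[0,0]$, for all atoms $a\ne c$ and $b$, puts all atoms in one strongly connected component without changing any equation. So Theorems 4 and 5 apply to the shape of dependency graph left aside after Theorem 9 of [14], when no contraction condition is imposed.

## 5 Other Aggregators:

The rules (2) exploit the treatment of equal widths. One might hope to lower the complexity by breaking ties differently, or by blending the two intervals continuously. The next theorem shows that one revision is already enough for hardness. By Lemma 3, the aggregator can be made to receive only two pairs of inputs, so its other values play no role.

**Theorem 6**

Let $\otimes$ be any revising aggregator.

1. Brave reasoning is $\exists\forall\mathbb R$-hard for not-free programs with one conflict.

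2. Existence is $\exists\forall\mathbb R$-hard for programs with one conflict and one occurrence of a naf-literal.

If $\otimes$ is semialgebraic, both problems are $\exists\forall\mathbb R$-complete.

**Example 2:** Let $\alpha=\alpha'=[0.7,1]$ be the default belief that Tweety flies. Let the opposing assessment sharpen from $\beta=[0,1]$ to $\beta'=[0,0.1]$. For the rules of Dempster [19] and Yager [22], read an interval as a belief–plausibility pair on a two-element frame.

| Aggregator | $\alpha\otimes\beta$ | $\alpha'\otimes\beta'$ |
|---|---|---|
| Narrower interval, with any rule for ties | $[0.7,1]$ | $[0,0.1]$ |
| Dempster's rule | $[0.7,1]$ | $[7/37,10/37]$ |
| Yager's rule | $[0.7,1]$ | $[0.07,0.73]$ |

All three are revising. So is every aggregator for which this new evidence lowers the lower endpoint by any amount.

**Corollary:** Let $\otimes$ be total, continuous and semialgebraic. If it is monotone, every not-free program has exactly one answer set, and brave reasoning for these programs is in $\forall\mathbb R$. Otherwise, brave reasoning is $\exists\forall\mathbb R$-complete already for not-free programs with one conflict.

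**Note:** 1. Under the lenient reading, the naf-literal in Theorem 6 cannot be dropped in general. For a total continuous aggregator, the supported models of a not-free program form a compact set, which is nonempty by Brouwer's theorem. A model of greatest total width is then an answer set.

2. The proof of part 2 rests on the normal program $\{p\leftarrow p;\ p\leftarrow not\ p\}$. The equation $\underline p=\underline p\oplus(1-\underline p)$ forces $p=[1,1]$, but the corresponding reduct also has the supported model $p=[0,1]$. So this program has no answer set. Theorem 1 of [14], which asserts existence for all normal programs, therefore needs an additional hypothesis. It is not used here.

## 6 Conclusion:

Without negation-as-failure, a ground UnASP program with no conflict has exactly one answer set. One conflicting fact makes existence $\exists\forall\mathbb R$-complete. For brave reasoning the same hardness holds under every revising aggregator, so it comes with the kind of belief revision that motivated the width preorder.

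Two cases remain unclassified. The first consists of aggregators whose revisions all involve an exact interval or an irrational endpoint. The second is the exact complexity of existence for programs with negation-as-failure but no conflict.

## 7 Appendix:

• **Proof of Theorem 1:** Represent interpretations $I$ and $J$ by their endpoints. In the reduct $P^I$, each endpoint of $R_l(J)$ has the form $1-\prod_r(1-b_r)$. Here $b_r$ is a product of constants, endpoints and complements of endpoints. Rational constants can be introduced as existential variables fixed by linear equations. The graph of $\otimes$ is given by a fixed formula.

Hence "$J$ is a supported model of $P^I$" is a quantifier-free formula $\sigma(J,I)$ of polynomial size. Existence is expressed by

$$\exists I\,\forall J:\ \sigma(I,I)\ \text{ and }\ \big((\sigma(J,I)\text{ and }J\le_{k_p}I)\Rightarrow J=I\big).$$

For the lenient reading, replace $J=I$ by $I\le_{k_p}J$. For brave reasoning, add $\underline{I(q)}\ge\theta$. The rule-by-rule condition of [14] is also quantifier-free, and may be added to $\sigma$. (**Q.E.D**)

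• **Proof of Theorem 2:** *Parts 1 and 2.* Order the interpretations by atomwise reverse inclusion and adjoin a greatest element $\top$. This is a complete lattice, since any nonempty family of interpretations has its atomwise closed convex hull as greatest lower bound. Set $T_P(I)=\top$ when $I=\top$ or when $T_P(I)$ is undefined.

The connectives $\wedge,\vee,\neg$ preserve inclusion, and the aggregator is monotone or unused. So $T_P$ is monotone and has a least fixpoint $I_0$ [8].

If $I_0=\top$, there is no supported model. Otherwise $I_0$ is a supported model containing every supported model atomwise. A proper closed sub-interval is strictly narrower, so $I_0$ is the only answer set. If the aggregator is total or unused, Brouwer-free existence follows by transfinite iteration from the interpretation that is $[0,1]$ everywhere. Successor steps are defined, and nested nonempty compact intervals have nonempty intersection, so $\top$ is never reached.

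Existence is therefore equivalent to the existence of a supported model, which is an existential sentence. In the total case, $\underline{I_0(q)}\ge\theta$ iff every supported model has $\underline q\ge\theta$, which is a universal sentence.

*Part 3.* Iterate $T_P$ from the interpretation that is $[0,1]$ everywhere. All values stay in $\{[0,0],[0,1],[1,1]\}$, where $\otimes_k$ coincides with intersection. So the iterates shrink, and within linearly many steps they become stationary or undefined.

Let $J$ be any supported model, and suppose the current iterate contains $J$. At atoms that are not conflicts, so does the next iterate. At a conflict, an argument of $\otimes_k$ that is exact under the iterate has the same value under $J$. Whenever $\otimes_k$ is defined and has an exact argument, it returns that argument. If neither argument is exact under the iterate, the next value is $[0,1]$. Thus the next iterate is defined and contains $J$.

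Consequently, an undefined step rules out all supported models, and a stationary iterate is the unique answer set. (**Q.E.D**)

• **Proof of Lemma 1:** All variables range over $[0,1]$, and $r$ denotes a new variable at each use.

(a) An equation $\tau=\tau'$ between terms is expressed by listing $(\frac12\oplus\tau)r$ and $(\frac12\oplus\tau')r$. These equal $\frac12$ iff $r=1/(1+\tau)=1/(1+\tau')$.

(b) The relation $z=\tau+\tau'$ is expressed by the equations $r(1-\tau)=\tau'$ and $z=\tau\oplus r$. They imply $z=\tau+r(1-\tau)=\tau+\tau'$. Conversely, if $z=\tau+\tau'\le1$, take $r=\tau'/(1-\tau)$, or $r=0$ when $\tau=1$.

Code $a\in[-1,1]$ by $\hat a=(1+a)/2$. Then

$$\widehat{-a}=1-\hat a,\qquad \widehat{(a+b)/2}=\tfrac12\hat a+\tfrac12\hat b,\qquad \widehat{ab}=\hat a\hat b+(1-\hat a)(1-\hat b).$$

The code of $0$ is $\frac12$. The code of $1$ is obtained as a variable $z$ for which $\frac12z$ is listed.

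A positive multiple of $f$ is computed from $X,Y,0,1$ by a polynomial-size circuit of sign changes, averages and products. To see this, divide the coefficients by a power of two so that they lie in $(-1,1)$. Build them from their binary digits by averaging, and multiply to obtain the monomials. Then pad the list with zeros to a power of two and average along a balanced tree. All gate values lie in $[-1,1]$.

Let $x$ and $y_1,\dots,y_m$ be the codes of the inputs. Introduce a variable for the code of each gate and constrain it by (a) and (b). The output is nonpositive iff its code equals $\frac12r$ for some $r$; impose this too. Name all auxiliary variables $y_{m+1},\dots,y_M$. The resulting half-system $H$ has a solution extending $(\xi,\eta)$ iff $f(2\xi-1,2\eta-1)\le0$.

Finally, let $H_f$ consist of the terms

$$\tfrac12\oplus\big(\mu(1-\mu)\big),\qquad \tfrac12\oplus(\mu y_j)\quad(j\le M),\qquad \big((1-\mu)\tau\big)\oplus\big(\tfrac12\mu\big)\quad(\tau\in H).$$

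The first forces $\mu\in\{0,1\}$. For $\mu=0$ the others reduce to $H$. For $\mu=1$ they say exactly that all $y_j$ vanish. (**Q.E.D**)

• **Proof of Lemma 2:** The lower endpoints satisfy

$$\underline u=\underline s\,(\underline A+\underline u-\underline A\,\underline u),\qquad \underline s=\underline u+(1-\underline u)\,\underline s\,(1-\overline B).$$

These rearrange to

$$\underline u(1-\underline s)=\underline s(1-\underline u)\,\underline A,\qquad \underline u(1-\underline s)=\underline s(1-\underline u)\,\overline B. \tag{3}$$

Since $\underline s>0$ and $\underline u\le\underline s<1$, it follows that $\underline A=\overline B$. The upper endpoints give $\overline A=\underline B$ in the same way. Hence

$$\underline A\le\overline A=\underline B\le\overline B=\underline A,$$

and all four numbers coincide.

For the converse, both equations in (3) become $\underline u=(1-\underline u)\theta$, and likewise for $\overline u$. So both endpoints of $u$ equal $\theta/(1+\theta)$, and both endpoints of $v=A\vee u$ equal $2\theta/(1+\theta)$. (**Q.E.D**)

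• **Proof of Lemma 3:** In a supported model, $g=[\underline s(1-\overline s),1]$. If $s$ is not interior, this is $[0,1]$.

Suppose $s$ is interior. By Lemma 2, $A$ and $B$ are exact and equal. Their value is positive, because $\underline{e_i}\ge\frac12$ for all $i$. In an exact positive product of intervals every factor is exact, since otherwise the product of the lower endpoints would be smaller than that of the upper endpoints. So $s$ and all $e_i$ are exact.

As $e_i=[(1+\underline{z_i})/2,(1+\overline{z_i})/2]$, all $z_i$ are exact. Each subterm atom then carries the exact value of its subterm. Cancelling $\prod_ie_i$ in $A=B$ gives

$$s(1-s)\prod_{j=1}^K\tau_j(1-\tau_j)=4^{-(K+1)}.$$

Each of the $K+1$ factors of the form $a(1-a)$ lies in $[0,\frac14]$, so each equals $\frac14$. Hence $s=\tau_1=\dots=\tau_K=\frac12$. Thus $z$ solves $H$ and $g=[\frac14,1]$. By Lemma 2, $u$ and $v$ are exact and determined by $z$.

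Conversely, take a solution $z$, set $s=[\frac12,\frac12]$, and evaluate the subterms, the $e_i$, $A$, $B$ and $g$. Then $A=B$ is exact, and Lemma 2 supplies the unique $u$ and $v$ that complete a supported model. All these values depend continuously on $z$. (**Q.E.D**)

• **Proof of Lemma 4:** In a live model, the probes of $x_i$ and $\neg x_i$ have widths $1-\xi_i$ and $\xi_i$. Their sum is constant, which proves part 1.

The models $J_{\xi,\eta}$ and $I_\xi$ agree on these probes and on $g$. The probe $\pi_\mu$ is $[0,1]$ in the former and $[1,1]$ in the latter. All other atoms are exact in both. This proves part 2.

Part 3 follows from Lemma 3 and part 3 of Lemma 1. (**Q.E.D**)

• **Proof of Theorem 4:** Membership follows from Theorem 1, since $\otimes_k$ is semialgebraic.

Let $P$ be $P_f$ together with (2). It has the stated form and is computable in polynomial time. The new rules have new heads, so every supported model of $P$ extends one of $P_f$. The new equations are

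$$t=t\vee\pi_\mu,\qquad d=\Big[\frac{1+\underline g\,\underline t}{2},\,1\Big],\qquad c=d\otimes_k[0,\tfrac12].$$

If $\underline g\,\underline t=0$, the arguments of $\otimes_k$ are different intervals of equal width, and the result is undefined. Otherwise $c=d$. So the supported models of $P$ are exactly:

(a) each candidate $I_\xi$, extended by $t=[1,1]$ and $c=d=[\frac58,1]$;

(b) each challenger $J_{\xi,\eta}$, extended by $t=[\lambda,1]$ and $c=d=[\frac12+\frac\lambda8,1]$, for any $0<\lambda\le1$.

No model of type (b) is an answer set, because halving $\lambda$ strictly widens $t,d,c$ and changes nothing else.

If $\xi\notin S_f$, Lemma 4 gives a challenger whose extension with $\lambda=1$ lies strictly below the extension of $I_\xi$. If $\xi\in S_f$, Lemma 4 shows that no other supported model is even comparable with the extension of $I_\xi$.

Hence, under both readings, the answer sets are the extensions of $I_\xi$ with $\xi\in S_f$. Theorem 3 gives hardness of existence. Brave reasoning contains existence as the case $\theta=0$. (**Q.E.D**)

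• **Proof of Theorem 5:** The set $C=\{2\xi-1:\xi\in[0,1]^n\setminus S\}$ is semialgebraic. So it is a finite union of sets of the form

$$\{X\in[-1,1]^n:\ p_i(X)=0,\ q_{ij}(X)>0\text{ for all }j\},$$

with integer polynomials $p_i,q_{ij}$ [9]. Let $L$ be a positive integer bounding all $|q_{ij}|$ on the cube. In variables $Y_1$ and $Y_{ij}$, put

$$f=\prod_i\Big(p_i(X)^2+\sum_j\big(q_{ij}(X)-(1+Y_1)-L\,Y_{ij}^2\big)^2\Big).$$

A point $X\in[-1,1]^n$ lies in $C$ iff $f(X,Y)\le0$ for some $Y$ in the cube with $Y_1>-1$. Indeed, a vanishing factor gives $p_i=0$ and $q_{ij}\ge1+Y_1>0$. Conversely, for $X$ in the $i$-th set, take $1+Y_1$ small and positive and solve for the $Y_{ij}$.

Modify the program of the preceding proof by adding $h\leftarrow y_1$ and $h\leftarrow\pi_\mu$, and by replacing $d\leftarrow g,t$ with $d\leftarrow g,t,h$. In a candidate, $h=[1,1]$. In a challenger, $h=[\eta_1,1]$ and $d=[\frac12+\frac{\lambda\eta_1}8,1]$. So exactly the challengers with $\eta_1>0$, that is $Y_1>-1$, extend to supported models.

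The same comparisons now show that the answer sets are the extensions of $I_\xi$ with $2\xi-1\notin C$, that is, with $\xi\in S$. They depend continuously on $\xi$ by Lemma 3, and restriction to $x_1,\dots,x_n$ is the continuous inverse. (**Q.E.D**)

• **Proof of Theorem 6:** Fix a revision $\alpha\supseteq\alpha'$, $\beta\supseteq\beta'$ consisting of rational intervals of positive width.

**Claim:** For rational intervals $[a,b]\supseteq[a',b']$ with $a'<b'$, there is an expression in $g$, rational constants, $\wedge$, $\vee$ and $\neg$ whose value is $[a,b]$ in dead models and $[a',b']$ in live models.

**Proof of Claim:** First let $0\le l_0\le l_1<1$ be rational, and put $\lambda=(l_1-l_0)/(1-l_0)<1$. Choose $N\ge1$ with $\lambda_N=1-(3/4)^N\ge\lambda$. The expression

$$W(l_0,l_1)=[l_0,1]\vee\Big([\lambda/\lambda_N,1]\wedge(\underbrace{g\vee\dots\vee g}_{N})\Big)$$

equals $[l_0,1]$ in dead models and $[l_1,1]$ in live ones.

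Now choose a rational $\rho$ with $a'<\rho<b'$, and take

$$W\Big(\frac a\rho,\frac{a'}\rho\Big)\ \wedge\ \neg\Big([1-\rho,1-\rho]\wedge W\Big(\frac{1-b}{1-\rho},\frac{1-b'}{1-\rho}\Big)\Big).$$

In dead models this is $[a/\rho,1]\wedge[\rho,b]=[a,b]$. In live models it is $[a'/\rho,1]\wedge[\rho,b']=[a',b']$. This proves the claim.

*Part 1.* Give each occurrence of a subexpression its own atom. The claim then yields acyclic rules with atomic heads defining atoms $D$ and $E$, such that $(D,E)=(\alpha,\beta)$ in dead models and $(D,E)=(\alpha',\beta')$ in live models. Let $P'$ consist of $P_f$, these rules, the probes of $c$ and $\neg c$, and

$$c\leftarrow D;\qquad \neg c\leftarrow\neg E;\qquad q\leftarrow g,\pi_\mu .$$

Its only conflict is $c$, with equation $c=D\otimes E$.

Each live model of $P_f$ extends uniquely to a supported model of $P'$. Every new atom other than $q$ has the same value in all these extensions. The atom $q$ is $[\frac14,1]$ in candidates and $[0,1]$ in all other models. Hence Lemma 4 remains valid for $P'$.

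If $\alpha\otimes\beta$ is undefined, dead models do not extend. Otherwise they have $c=\alpha\otimes\beta$, which does not contain $\alpha'\otimes\beta'$. So its lower endpoint is larger or its upper endpoint is smaller. Accordingly, $\pi_c$ or $\pi_{\neg c}$ is strictly narrower in every dead model than in every live one. In either case, no dead model is $\le_{k_p}$ a live model.

By Lemma 4, $I_\xi$ is therefore an answer set of $P'$ iff $\xi\in S_f$, under both readings. So some answer set has $\underline q\ge\frac14$ iff $S_f\ne\emptyset$, and Theorem 3 applies.

*Part 2.* Add to $P'$ the rules

$$p\leftarrow p;\qquad p\leftarrow q;\qquad p\leftarrow not\ p .$$

An interpretation that is a supported model of its own reduct satisfies

$$\underline p\ \ge\ \underline p\oplus(1-\underline p)=\underline p+(1-\underline p)^2,$$

so it has $p=[1,1]$. Thus only one reduct is relevant, and its equation for $p$ is $p=p\vee q$.

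The supported models of this reduct are those of $P'$, extended by $p=[1,1]$ if they are candidates, and by any $p=[\lambda,1]$ otherwise. A non-candidate with $p=[1,1]$ is not minimal, since $p$ alone can be widened. A candidate $I_\xi$ is minimal iff $\xi\in S_f$, as in part 1. So an answer set exists iff $S_f\ne\emptyset$.

For semialgebraic aggregators, membership follows from Theorem 1. (**Q.E.D**)

• **Proof of the Corollary:** The monotone case is part 2 of Theorem 2.

Otherwise there are $\alpha\supseteq\alpha'$ and $\beta\supseteq\beta'$ with $\alpha\otimes\beta\not\supseteq\alpha'\otimes\beta'$. This is a strict inequality between two endpoints, so by continuity it survives small perturbations. Enlarge all four intervals by $1/N$ on either side, round their endpoints outward to multiples of $1/N$, and intersect with $[0,1]$. The inclusions are preserved, and the new intervals are rational and of positive width. For large $N$ they form a revision. So $\otimes$ is revising, and Theorem 6 applies. (**Q.E.D**)
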